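# A Short Proof of Linear Separation for Set-Valued Systems with Infinite-Dimensional Image

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Yang proved that the image of an impossible convexlike set-valued system can be (properly) linearly separated from its target cone. Their theorem assumes that this convex cone omits the origin and is stable under addition of its closure, and that an inclusion involving the quasi-interior (the quasi-relative interior) holds. We prove both forms of the theorem, under the original assumptions, by one short argument. The only result it quotes is the strict separation of a point from a closed convex set. For constrained systems satisfying the corresponding assumptions, we then deduce separation and saddle point conditions without calculus rules for the quasi-interior. In particular, regular separation under a generalized Slater condition does not require the ordering cones to have nonempty quasi-interior.

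## 1 Introduction

Optimality in a constrained extremum problem can be expressed as the impossibility of a generalized system (for short, GS). In the image space analysis (for short, ISA) of Giannessi [1,2], impossibility means that the image of the system misses a given convex cone, and multipliers come from a hyperplane separating the two sets. In infinite dimensions the cone often has empty interior, and such a hyperplane may fail to exist even for a convex image.

The quasi-relative interior of Borwein and Lewis [3] is a standard tool in this situation. Dual descriptions of it and of the quasi-interior, by normal cones or by supporting functionals, can be found in [3–6]. Li and Mastroeni [7] used these notions to characterize linear separation for single-valued GS. For set-valued GS, Li and Yang [8] found an inclusion under which impossibility implies (proper) linear separation. This is their main result [8, Theorem 4.3], and their necessary optimality conditions rest on it.

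The proof in [8], the only one known to us, invokes five auxiliary propositions. Two of them [8, Propositions 3.2 and 3.3] carry the separation step, one for ordinary and one for proper separation. Each relates separation of the image, separation of an extended image, and a property of a normal cone. Their proofs are omitted there, with a reference to analogous results in [7].

In this paper, we give a complete proof in two paragraphs. It needs no normal cones, no dual description of either generalized interior, and no transfer of separation between the image and its extension. Both cases reduce to the statement that one cone is not dense in a closed subspace containing it, and they differ only in the choice of that subspace.

The gain is in economy, and we claim no new separation principle. Testing the inclusion at the origin is the idea of Li and Yang. Separating two sets through their difference is classical. Viewing the quasi-relative interior as the quasi-interior within a closed linear hull is also known (see [9, Proposition 1.2.7] and [6]).

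Sect. 2 fixes the notation, and Sect. 3 proves the main theorem. Sects. 4 and 5 derive its consequences for constrained systems and their Lagrangian functions.

## 2 Preliminaries and the Image of Set-Valued GS

Throughout, $V$, $U$ and $Z$ are real Hausdorff locally convex spaces, and $V^*$ is the topological dual of $V$. For a nonempty set $\mathcal A\subseteq V$, we write $\operatorname{cl}\mathcal A$, $\operatorname{conv}\mathcal A$ and $\operatorname{span}\mathcal A$ for its closure, convex hull and linear hull. Put
$$\operatorname{cone}\mathcal A:=\bigcup_{t\ge0}t\mathcal A,\qquad \operatorname{cone}_+\mathcal A:=\bigcup_{t>0}t\mathcal A,\qquad \sigma_{\mathcal A}(\lambda):=\sup_{a\in\mathcal A}\langle\lambda,a\rangle .$$
We call $\mathcal A$ a cone if $\operatorname{cone}_+\mathcal A=\mathcal A$. The set of continuous linear functionals that are nonnegative on $\mathcal A$ is denoted by $\mathcal A^*$.

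**Definition 2.1** (see [3,6]) Let $\mathcal A\subseteq V$ be convex and $a\in\mathcal A$.

(i) The point $a$ is in the quasi-interior $\operatorname{qi}\mathcal A$, if $\operatorname{cl}\operatorname{cone}(\mathcal A-a)=V$;

(ii) The point $a$ is in the quasi-relative interior $\operatorname{qri}\mathcal A$, if $\operatorname{cl}\operatorname{cone}(\mathcal A-a)$ is a linear subspace.

We use the following form of the Hahn–Banach theorem.

**Lemma 2.1** [10, Theorem 3.4 (b)] *If $\mathcal A\subseteq V$ is nonempty, closed and convex and $v\notin\mathcal A$, then $\sigma_{\mathcal A}(\lambda)<\langle\lambda,v\rangle$ for some $\lambda\in V^*$.*

When $\mathcal A$ is a cone, the finite number $\sigma_{\mathcal A}(\lambda)$ must be $0$.

Let $R$ be a set, $\bar y$ a fixed parameter, and $F(\cdot;\bar y):R\rightrightarrows V$ a set-valued mapping. Let $\mathcal H\subseteq V$ be convex with $0\notin\mathcal H$. The system
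$$F(x;\bar y)\cap\mathcal H\ne\emptyset,\quad x\in R, \tag{1}$$
is called impossible if no $x$ satisfies it. Its image, its extended image, and the associated convex cone are
$$\mathcal K:=\bigcup_{x\in R}F(x;\bar y),\qquad \mathcal E:=\mathcal K-\operatorname{cl}\mathcal H,\qquad \mathcal Q:=\operatorname{cone}\operatorname{conv}\mathcal E .$$
Thus (1) is impossible iff $\mathcal K\cap\mathcal H=\emptyset$. The sets $\mathcal K$ and $\mathcal H$ are taken to be nonempty. This is implicit in [8], where the generalized interiors are defined only for nonempty sets. The mapping $F(\cdot;\bar y)$ is called $-(\operatorname{cl}\mathcal H)$-convexlike on $R$ if $\mathcal E$ is convex.

**Definition 2.2** The sets $\mathcal K$ and $\mathcal H$ are linearly separable, if some $\lambda\in V^*\setminus\{0\}$ satisfies $\langle\lambda,k\rangle\le\langle\lambda,h\rangle$ for all $k\in\mathcal K$ and $h\in\mathcal H$. They are properly linearly separable, if $\lambda$ can be chosen so that at least one of these inequalities is strict.

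Geometrically, the two sets lie on opposite sides of a closed hyperplane, and in the proper case they are not both contained in it. This is the formulation used in [8].

We shall also consider the constrained system
$$G(x;\bar y)\cap C\ne\emptyset,\quad x\in R_0:=\{x\in K: H(x)\cap D\neq\emptyset\}. \tag{2}$$
Here $K$ is a nonempty set, and $G(\cdot;\bar y):K\rightrightarrows U$ and $H:K\rightrightarrows Z$ have nonempty values. The set $C\subseteq U\setminus\{0\}$ is nonempty and convex, $\operatorname{cl}C$ is a cone, and $D\subseteq Z$ is a nonempty closed convex cone. System (2) is the case of (1) in which
$$V:=U\times Z,\quad R:=K,\quad \mathcal H:=C\times D,\quad F(x;\bar y):=G(x;\bar y)\times H(x).$$

## 3 Linear Separation for System (1)

The following is [8, Theorem 4.3].

**Theorem 3.1** *Let $\operatorname{cone}_+\mathcal H=\mathcal H$ and $\mathcal H+((\operatorname{cl}\mathcal H)\setminus\mathcal H)\subseteq\mathcal H$. Let $F(\cdot;\bar y)$ be $-(\operatorname{cl}\mathcal H)$-convexlike on $R$, and let system (1) be impossible.*

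(i) *If $\operatorname{qi}\mathcal Q\subseteq\mathcal Q-\mathcal H$, then $\mathcal K$ and $\mathcal H$ are linearly separable;*

(ii) *If $\operatorname{qri}\mathcal Q\subseteq\mathcal Q-\mathcal H$, then $\mathcal K$ and $\mathcal H$ are properly linearly separable.*

*Proof* Put $L:=V$ in case (i) and $L:=\operatorname{cl}\operatorname{span}(\mathcal K-\mathcal H)$ in case (ii), so that $\mathcal K-\mathcal H\subseteq\mathcal Q\subseteq L$. Suppose that $\operatorname{cl}\mathcal Q=L$. By Definition 2.1, $0\in\operatorname{qi}\mathcal Q$ in case (i) and $0\in\operatorname{qri}\mathcal Q$ in case (ii), so $0\in\mathcal Q-\mathcal H$. As $\mathcal E$ is convex, this means that $t(k-c)=h$ for some $t\ge0$, $k\in\mathcal K$, $c\in\operatorname{cl}\mathcal H$ and $h\in\mathcal H$. Since $h\neq0$, we have $t>0$ and $k=t^{-1}h+c\in\mathcal H+c$. Now $\mathcal H+c\subseteq\mathcal H$, by assumption if $c\notin\mathcal H$, and because $\mathcal H$ is a convex cone if $c\in\mathcal H$. Thus $k\in\mathcal K\cap\mathcal H$, a contradiction.

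Hence there is $v\in L\setminus\operatorname{cl}\mathcal Q$. Lemma 2.1 gives $\lambda\in V^*$ that is positive at $v$ and nonpositive on $\mathcal Q\supseteq\mathcal K-\mathcal H$. So $\lambda$ separates $\mathcal K$ and $\mathcal H$. In case (ii), $\lambda$ cannot vanish on all of $\mathcal K-\mathcal H$, since it would then vanish at $v\in L$. So the separation is proper. □

**Remark 3.1** The second paragraph of the proof applies to any nonempty sets $\mathcal K$ and $\mathcal H$, and it can be reversed. Indeed, a separating functional is nonpositive on $\operatorname{cl}\mathcal Q$, so it vanishes on $L$ whenever $\operatorname{cl}\mathcal Q=L$. Also, if $\operatorname{cl}\mathcal Q$ is a subspace, then it equals $\operatorname{cl}\operatorname{span}(\mathcal K-\mathcal H)$. Therefore linear separability is equivalent to $0\notin\operatorname{qi}\mathcal Q$, and proper linear separability to $0\notin\operatorname{qri}\mathcal Q$. These are the equivalences (i)$\Leftrightarrow$(iii) of [8, Propositions 3.2 and 3.3]. Here they are by-products, and their assumption $\mathcal H+\operatorname{cl}\mathcal H=\mathcal H$ is not needed.

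An example of a standard kind shows that the inclusions in Theorem 3.1 cannot be omitted.

**Example 3.1** Let $V:=l^2$, let $\mathcal H$ consist of the elements with all coordinates positive, let $R$ be the subspace of finitely supported sequences, and put $F(x;\bar y):=\{x\}$. Then $\mathcal H$ is a convex cone, $\mathcal H+\operatorname{cl}\mathcal H\subseteq\mathcal H$, $\mathcal E$ is convex, and (1) is impossible. But $\mathcal K=R$ is a dense subspace, so no nonzero continuous linear functional is bounded above on it.

## 4 Necessary Conditions for Impossibility of System (2)

In this section, we deduce the constrained form of the theorem directly from Theorem 3.1 (i).

A nonzero pair $(\lambda^*,\theta^*)\in U^*\times Z^*$ separates $\mathcal K$ and $C\times D$ iff
$$(\lambda^*,\theta^*)\in C^*\times D^*\quad\text{and}\quad\langle\lambda^*,u\rangle+\langle\theta^*,v\rangle\le0,\ \ \forall (u,v)\in\mathcal K. \tag{3}$$
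Sufficiency is clear. For necessity, extend the inequality of Definition 2.2 by continuity to all $h$ in the cone $\operatorname{cl}C\times D$. Replace $h$ by $th$, and let $t\to0$ and $t\to+\infty$. The pair is then nonpositive on $\mathcal K$ and nonnegative on $\operatorname{cl}C\times D$, which contains $C\times\{0\}$ and $\{0\}\times D$. The separation is called regular if $\lambda^*\ne0$.

**Theorem 4.1** *Let $\operatorname{cone}_+C=C$ and $C+((\operatorname{cl}C)\setminus C)\subseteq C$. Assume that $\mathcal E$ is convex and*
$$\operatorname{qi}\mathcal Q-\big(((\operatorname{cl}C)\setminus C)\times D\big)\subseteq\mathcal Q-(C\times D). \tag{4}$$
*If system (2) is impossible, then some nonzero pair $(\lambda^*,\theta^*)$ satisfies (3). For every such pair, the following hold:*

(i) *If $\operatorname{span}C$ and $\operatorname{span}D$ are dense in $U$ and $Z$, in particular if $\operatorname{qi}C\neq\emptyset$ and $\operatorname{qi}D\ne\emptyset$, then the separation is proper;*

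(ii) *The separation is regular under the generalized Slater condition*
$$\operatorname{cl}\operatorname{cone}\operatorname{conv}(H(K)-D)=Z. \tag{5}$$

*Proof* We have $(\operatorname{cl}\mathcal H)\setminus\mathcal H=((\operatorname{cl}C)\setminus C)\times D$, so $\mathcal H$ satisfies the assumptions of Theorem 3.1. This set difference contains the origin, and hence (4) gives $\operatorname{qi}\mathcal Q\subseteq\mathcal Q-\mathcal H$. Theorem 3.1 (i) now provides the pair.

(i) The set $\operatorname{cl}C\times D$ spans a dense subspace of $U\times Z$, so the pair does not vanish on all of $C\times D$. By (3), it is positive somewhere on $C\times D$ and nonpositive on $\mathcal K$.

(ii) If $\lambda^*=0$, then (3) makes $\theta^*$ nonpositive on $H(K)-D$, and so on $Z$ by (5). Then $\theta^*=0$ as well, a contradiction. □

**Remark 4.1** Theorem 4.1 contains [8, Theorem 4.4], which assumes $0\in\mathcal E$, $\operatorname{qi}C\ne\emptyset$ and $\operatorname{qi}D\ne\emptyset$ in both parts. The first assumption is not needed, and the other two are not needed for (ii). The argument for (ii) is the usual one (see [8, Proposition 3.5]). The saving comes from the observation that $0\in(\operatorname{cl}\mathcal H)\setminus\mathcal H$, which replaces the calculus of quasi-interiors in [8, Lemma 3.1 and Remark 4.1 (b)].

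## 5 Saddle Points for System (2)

Following [8], define on $K\times C^*\times D^*$ the Lagrangian function
$$\mathcal L(x,\lambda,\theta):=-\sigma_{G(x;\bar y)}(\lambda)-\sigma_{H(x)}(\theta).$$
We do not assume compact values, so $\mathcal L$ takes values in $\mathbb R\cup\{-\infty\}$. A point $(\bar x,\lambda^*,\theta^*)$ of its domain is a saddle point if
$$\mathcal L(\bar x,\lambda,\theta)\le\mathcal L(\bar x,\lambda^*,\theta^*)\le\mathcal L(x,\lambda^*,\theta^*),\quad\forall(x,\lambda,\theta)\in K\times C^*\times D^*.$$
The next proof is a condensed form of that of [8, Theorem 5.1].

**Proposition 5.1** *Let $\bar x\in K$, $G(\bar x;\bar y)=\{0\}$ and $(\lambda^*,\theta^*)\in C^*\times D^*$. If $\bar x\in R_0$ and (3) holds, then $(\bar x,\lambda^*,\theta^*)$ is a saddle point of $\mathcal L$. The converse is true if $H(\bar x)-D$ is closed and convex.*

*Proof* The inequality in (3) says that $\mathcal L(\cdot,\lambda^*,\theta^*)\ge0$ on $K$. If $\bar x\in R_0$, then $\mathcal L(\bar x,\lambda,\theta)=-\sigma_{H(\bar x)}(\theta)\le0$ on $C^*\times D^*$. Together these give $\mathcal L(\bar x,\lambda^*,\theta^*)=0$ and both saddle point inequalities.

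Conversely, a saddle point satisfies $\mathcal L(x,\lambda^*,\theta^*)\ge\mathcal L(\bar x,0,0)=0$ for all $x\in K$, which gives (3). If $\bar x\notin R_0$, then $0\notin H(\bar x)-D$, and Lemma 2.1 gives $\theta\in Z^*$ with $\sigma_{H(\bar x)-D}(\theta)<0$. As $D$ is a closed cone, $\theta\in D^*$ and $\sigma_{H(\bar x)}(\theta)<0$. Thus $\mathcal L(\bar x,0,t\theta)\to+\infty$ as $t\to+\infty$, contradicting the first saddle point inequality. □

In [8, Theorem 5.1], $H(\bar x)$ is compact and the convexity assumption on $H$ makes $H(\bar x)-D$ convex. So Proposition 5.1 covers that result.

**Corollary 5.1** *Under the assumptions of Theorem 4.1, let system (2) be impossible, and let $\bar x\in R_0$ satisfy $G(\bar x;\bar y)=\{0\}$. Then $\mathcal L$ has a saddle point $(\bar x,\lambda^*,\theta^*)$ with $(\lambda^*,\theta^*)\neq(0,0)$. If (5) holds, then $\lambda^*\ne0$.*

*Proof* Apply Proposition 5.1 to the pair given by Theorem 4.1. □

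Corollary 5.1 contains [8, Theorem 5.3 (ii)]. Part (i) of that theorem asserts in addition that $\mathcal L(x^0,\lambda^*,\theta^*)>0$ for some $x^0\in K$. We have left this assertion out because it can fail.

**Example 5.1** Let $K=U=Z:=\mathbb R$, $C:=\,]0,+\infty[$, $D:=[0,+\infty[$, and $G(x;\bar y)=H(x):=\{0\}$ for all $x$. System (2) is impossible, $\mathcal Q$ is the nonpositive quadrant, and (4) holds. The other assumptions of [8, Theorem 5.3] hold as well, but $\mathcal L\equiv0$. The separation is proper here because $C\times D$ leaves the separating line, although $\mathcal K$ lies on it.

## 6 Conclusions

Both forms of the separation theorem of Li and Yang follow, under their assumptions, from one algebraic computation and one application of the Hahn–Banach theorem. The constrained form and the saddle point condition of Corollary 5.1 then follow without any calculus of generalized interiors. The inclusion assumed in Theorem 3.1 must still be verified in applications, but the proof shows that it is enough to verify it at the origin.
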